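# Decimation of Hidden Clusters in Ferromagnetic Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Decimation removes a hidden node with at most three neighbours from a Boltzmann machine, and it keeps positive weights positive. We ask whether a whole cluster of hidden nodes with positive weights can always be replaced by one whose size depends only on its number $k$ of neighbours. This is known at zero temperature and for planar clusters. For $k=4$ we show that one hidden node suffices, and we describe all possible marginal distributions by explicit inequalities. In general the answer is no. For a fixed $k$ we construct arbitrarily long chains that are not equivalent to any ferromagnetic machine with even one hidden node fewer. The same construction shows that, for large $k$, the set of $k$-node marginals of ferromagnetic machines is not semialgebraic.

## 1 Introduction

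Saul and Jordan (1994) introduced decimation as a tool for exact computation in Boltzmann machines. Rüger (1997) added the star-triangle rule and showed that a node with more than three neighbours cannot, in general, be replaced by edges. This leaves room for a weaker operation, in which a large cluster of hidden nodes is replaced by a small one. *Can every cluster with $k$ neighbours be decimated to a size that depends on $k$ alone?*

With weights of both signs it can, because about $2^k$ hidden nodes are universal (Younes 1996). The known decimation rules, however, stay inside the class of *ferromagnetic* machines, those with positive weights. This class is far from universal, and we ask the question there.

Earlier results suggest a positive answer. At zero temperature, partition sums become minimum cuts. Every network with $k$ terminals then has an equivalent one with at most $2^{2^k}$ nodes (Hagerup et al. 1998), and one hidden node suffices for $k\le5$ (Chaudhuri et al. 2000). At positive temperature, Galashin and Pylyavskyy (2020) settled the case of machines drawn in a disc with the terminals on the boundary: $k(k-1)/2$ edges suffice, and finitely many polynomial inequalities describe the marginals. They trace the problem of describing ferromagnetic correlations back to Kelly and Sherman (1968).

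For arbitrary graphs, Bulatov et al. (2017) describe the marginals of three nodes and point out that four already present difficulties. We know of no later description for any $k\ge4$.

Section 3 solves the case $k=4$, which yields a new decimation rule. Section 4 uses this rule to recognise chains from their marginals. Section 5 shows that certain marginals force a chain to consist of copies of one short pattern. In Section 6 we find marginals that also determine the number of copies. This answers the question in the negative and rules out any finite polynomial description for large $k$.

## 2 Ferromagnetic Machines

A *machine* is a finite graph with an effective weight $v_{ab}>0$ on each edge and with $k$ distinguished nodes, the *terminals*. The other nodes are *hidden*. Clamping $s\in\{-1,1\}^k$ to the terminals gives the partition sum

$$Z(s)=\sum_{\text{hidden activations}}\exp\Big(\sum_{(a,b)}v_{ab}s_as_b\Big).\tag{1}$$

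A bias node is counted among the terminals. Since $Z(-s)=Z(s)$, nothing is lost by letting its activation vary. Normalising $Z$ gives the *marginal* of the machine, and $\mathcal M_k$ denotes the set of all marginals. Machines with the same marginal are *equivalent*.

The edges that meet a set $Y$ of hidden nodes form a machine whose terminals are the neighbours of $Y$. This machine may be replaced by any equivalent one, parallel weights being added. In particular, a hidden node with two neighbours may be replaced by an edge.

We use the FKG theorem (Fortuin, Kasteleyn, and Ginibre 1971) in the following form. Suppose that, under a positive distribution, any two activations have nonnegative covariance given all the others. Then increasing functions are nonnegatively correlated, also after clamping. Moreover, raising clamped activations cannot lower the probability of an increasing event (*monotonicity*). The Boltzmann-Gibbs distribution of a machine satisfies the hypothesis.

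Single out two terminals $p,q$ as *outputs*, and let $I$ be the set of the other terminals, the *inputs*. For $s\in\{-1,1\}^I$ put

$$D(s)=Z(+,+,s)Z(-,-,s)-Z(+,-,s)Z(-,+,s).\tag{2}$$

A *route* is a path from $p$ to $q$ that avoids $I$. The next lemma uses the standard method of two copies, cf. (Ginibre 1970).

**Lemma 2.1 (determinant).**

*(i) $D>0$ if there is a route, and $D=0$ otherwise.*

*(ii) $D$ is a multilinear polynomial in $s$ with nonnegative coefficients.*

*(iii) $D$ is constant if and only if no route is node-disjoint from a path joining two distinct inputs.* □

*Proof.* Take two copies $\sigma,\sigma'$ of the machine with inputs $s$. Then $2D(s)$ is the sum of $(\sigma_p-\sigma'_p)(\sigma_q-\sigma'_q)/4$ times the two Boltzmann weights. Group the terms by the set $U\ni p,q$ on which the copies differ. Edges leaving $U$ cancel and all other weights double, so that

$$2D(s)=\sum_U F_U\,G_U(s).$$

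Here $F_U$ is the Boltzmann-weighted sum of $\sigma_p\sigma_q$ on $U$, and $G_U(s)>0$ is the partition sum of the complement of $U$, both with doubled weights.

Expand every edge factor as $\cosh 2v_{ab}+\sigma_a\sigma_b\sinh 2v_{ab}$. This shows that $F_U\ge0$, with strict inequality exactly when $U$ contains a route. It also shows that $G_U$ has nonnegative coefficients, and is nonconstant exactly when two inputs are joined outside $U$. The three claims follow. ■

## 3 Clusters with Four Neighbours

A positive distribution on $\{-1,1\}^4$ with $P(-s)=P(s)$ has a unique representation

$$P(s)\propto\exp\Big(\sum_{i<j}J_{ij}s_is_j-\kappa\,s_1s_2s_3s_4\Big).\tag{3}$$

The sign of $\kappa$ is obtained with the four-copy transformation of Ellis and Monroe (1975).

**Lemma 3.1 (sign).** *If $P\in\mathcal M_4$, then $\kappa\ge0$.* □

*Proof.* Let $\sigma_a\in\{-1,1\}^4$ collect the activations of node $a$ in four copies. Put $\xi_a=R\sigma_a$, where $(R\sigma)_m=\frac12\sum_l\sigma_l-\sigma_m$. The map $R$ is orthogonal. It permutes the eight vectors of even parity and sends the other eight to $\pm2e_1,\dots,\pm2e_4$. Every monomial has a nonnegative sum over each of these two image sets. Hence the product of the four partition sums,

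$$\Phi(\xi_1,\dots,\xi_4)=\sum_{\text{hidden}}\exp\Big(\sum v_{ab}\,\xi_a\cdot\xi_b\Big),$$

is a power series with nonnegative coefficients in the coordinates of the terminal vectors. Therefore

$$\Phi(2e_1,2e_2,2e_3,2e_4)\ge\Phi(2e_1,2e_2,2e_3,-2e_4).$$

On the left, terminal $m$ is the only negative terminal in copy $m$. On the right, terminal 4 has been reversed in all copies. The pair terms of (3) cancel on each side, and the ratio of the two sides is $e^{8\kappa}$. ■

**Theorem 3.2 (four terminals).** *The distribution (3) lies in $\mathcal M_4$ if and only if all $J_{ij}\ge0$ and*

$$0\le\tanh2\kappa\le\tanh2J_{ij}\,\tanh2J_{lm}\tag{4}$$

*for each of the three pairings $\{i,j\},\{l,m\}$.*

*If $\kappa=0$, no hidden node is needed. If $\kappa>0$, one hidden node suffices, and the edges $(i,j)$ and $(l,m)$ can be omitted for every pairing with equality on the right of (4).* □

*Proof.* With outputs $1,2$ and $t=s_3s_4$,

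$$D\propto e^{2J_{34}t}\sinh(2J_{12}-2\kappa t).\tag{5}$$

For $P\in\mathcal M_4$, Lemma 2.1(i) gives $J_{12}\ge|\kappa|$. Part (ii) gives $D|_{t=1}\ge D|_{t=-1}$, which rearranges to the right inequality in (4). Equality holds exactly when $D$ is constant. Together with Lemma 3.1 this proves necessity.

Sufficiency is clear for $\kappa=0$, so let $\kappa>0$. In each pairing with strict inequality, lower one of the two couplings until equality holds. Call the resulting distribution $P'$. It suffices to realise $P'$ by a star, because the amounts subtracted can be restored as edges between terminals.

All couplings of $P'$ exceed $\kappa$. By (5), its determinant is a positive constant for every choice of outputs. Write $c_{ij}=\langle s_is_j\rangle$ and $c=\langle s_1s_2s_3s_4\rangle$ under $P'$. The FKG theorem gives $c_{ij}\ge0$ and, after clamping $s_i=1$, also $c_{jl}\ge c_{ij}c_{il}$. Expanding $P'$ in its moments yields

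$$D\propto(1+c_{34}t)(c_{12}+ct)-(c_{13}s_3+c_{14}s_4)(c_{23}s_3+c_{24}s_4).$$

The coefficient of $t$ vanishes, so $c+c_{12}c_{34}=c_{13}c_{24}+c_{14}c_{23}$. The three equations of this kind imply

$$c=c_{12}c_{34}=c_{13}c_{24}=c_{14}c_{23}.$$

Positivity of the constant term now reads

$$c_{12}(1+c_{34}^2)-c_{13}c_{23}-c_{14}c_{24}>0.\tag{6}$$

Thus $c_{12}>0$, and likewise all $c_{ij}>0$.

Put $t_i=(c_{ij}c_{il}/c_{jl})^{1/2}\in(0,1]$. By the identities above, this does not depend on $j,l$, and we have $c_{ij}=t_it_j$ and $c=t_1t_2t_3t_4$. The left side of (6) equals $t_1t_2(1-t_3^2)(1-t_4^2)$, so by symmetry all $t_i<1$. The star with weights $\operatorname{artanh}t_i$ has the same moments as $P'$. ■

In terms of moments, the right inequality in (4) is a known bound on the fourth cumulant (Aizenman 1982). What is new is that these inequalities are complete.

**Corollary 3.3 (cluster decimation).** *Any set of hidden nodes with four neighbours can be replaced by at most one hidden node, all weights remaining positive. With at most three neighbours, it can be replaced by edges alone.* □

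*Proof.* For the second, well-known statement, add isolated terminals. Then $\kappa=0$. ■

## 4 Boltzmann Chains

**Definition 4.1 (chain).** A machine is a *chain* if no edge joins two inputs and deleting the inputs leaves a path from $p$ to $q$. This path is the *spine*, and its edges are the *links*. □

Van Engelenburg, Heeney, and Lis (2026) showed that Pfaffian identities force a ferromagnet to be planar, up to local reductions. The next theorem is of the same kind.

**Theorem 4.2 (recognition).** *The determinant $D$ of a chain is a positive constant. Conversely, a machine whose determinant is a positive constant is equivalent to a chain with no more hidden nodes.* □

*Proof.* The first claim follows from Lemma 2.1. For the converse, the same lemma shows that a route exists, that no edge joins two inputs, and that

(∗) a connected set of hidden nodes that is avoided by some route is adjacent to at most one input.

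Let $p=z_0,z_1,\dots,z_m=q$ be the nodes that lie on every route, in the order in which all routes visit them. None of them can be bypassed. So edges among them join consecutive ones, and the non-input neighbours of each component $Y$ of the remaining hidden nodes lie in one pair $\{z_{t-1},z_t\}$.

Suppose that $Y$ has more than three neighbours. Then it is adjacent to at least two inputs, so every route meets it by (∗). Hence no edge and no other component joins $z_{t-1}$ to $z_t$. No single node separates these two nodes, so Menger's theorem gives two internally disjoint paths between them through $Y$.

Since $Y$ is connected, the interiors of these paths extend to a partition of $Y$ into two connected sets. Each set is avoided by a route. By (∗), $Y$ is therefore adjacent to exactly two inputs $i,j$.

Consider the machine formed by the edges meeting $Y$, with outputs $z_{t-1},z_t$. Its routes extend to routes of the whole machine, so its determinant is a positive constant by Lemma 2.1. Thus equality holds on the right of (4) for the pairing $\{z_{t-1},z_t\},\{i,j\}$.

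If $\kappa>0$, Theorem 3.2 replaces $Y$ by one node and inserts neither $(z_{t-1},z_t)$ nor $(i,j)$. If $\kappa=0$, it replaces $Y$ by edges. In that case the coupling of $z_{t-1}$ and $z_t$ is positive, so equality forces $J_{ij}=0$.

Replace all other components by edges, using Corollary 3.3. A route still exists because $D>0$, and the result is a chain. ■

## 5 Rigid Chains

Fix

$$n=1500^2,\qquad K=2n+4,\qquad r=2K+4.$$

Let $I$ consist of seven groups $I_m$, $m\in\mathbb Z/7$, of $r$ inputs each. There are then $k_0=7r+2<10^8$ terminals. Write $f_m(s)=\sum_{j\in I_m}s_j$, and fix a pattern $s^\circ$ with all $f_m=0$.

For $\theta=(a,b)\in\mathbb R^I\times\mathbb R^7$ and $c\in\{-1,1\}^7$ put

$$E_\theta(s,c)=\sum_mc_m\sum_{j\in I_m}a_js_j+\sum_mb_mc_mc_{m+1}.\tag{7}$$

This is the negative energy of a ring of seven nodes. Let $\theta^\circ$ have all $a_j=1$ and all $b_m=K$. A pattern $s$ is *plain* if $E_{\theta^\circ}(s,\cdot)$ has a unique maximiser $c(s)$.

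Let $s^c$ be the pattern that equals $c_m$ throughout each $I_m$. Since $r>2K$, the following patterns are plain, and $c(s)$ agrees with $c$ in all coordinates not mentioned.

**(P1)** $s$ agrees with $s^c$ outside $I_m$, and $f_m\notin\{0,\pm2K\}$. Then $c_m(s)=\operatorname{sign}(f_m+Kc_{m-1}+Kc_{m+1})$. In particular, $c(s)=c$ if $s$ differs from $s^c$ in at most one input.

**(P2)** $s$ agrees with $s^c$ outside $I_1\cup I_2$, where $c_0=-1$ and $c_3=1$, and we have $-2K<f_2<0<f_1<2K$ and $f_1+f_2\ne0$. Then $c_1(s)=c_2(s)=\operatorname{sign}(f_1+f_2)$. The same holds after the reflection $m\mapsto-m$.

**Definition 5.1 (fit).** Let $Z$ be a positive multiple of the partition sum of a chain, let $\beta\ge1$, and put $\varepsilon=e^{-\sqrt\beta}$. The triple $(Z,\theta,\beta)$ *fits* if

(a) $\|\theta\|_\infty\le\beta^2$,

(b) $|\log Z(c_0(s),c_0(s),s)-E_\theta(s,c(s))|\le\varepsilon$ for every plain $s$, and

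(c) $Z(+,-,s^\circ)Z(-,+,s^\circ)\le\varepsilon\,Z(+,+,s^\circ)Z(-,-,s^\circ)$. □

We examine such chains at patterns where the ring has several maximisers. Fix $s^*$ with

$$(f_0,\dots,f_6)=(-r,\,2,\,-2,\,K,\,K,\,-2,\,2).$$

Choose distinct $i_0,\dots,i_n\in I_1$ that are negative in $s^*$, and distinct $j_0,\dots,j_n\in I_3$ that are positive in $s^*$. A *left state* $\alpha$ is one of the following modifications of $s^*$:

- *tie*: change nothing;
- *off*: reverse one fixed positive input of $I_2$;
- a nonempty set $X\subset\{0,\dots,n\}$: reverse $i_l$ and $j_l$ for all $l\in X$.

*Right states* $\alpha'$ are defined in the same way with $I_6,I_5,I_4$ in place of $I_1,I_2,I_3$. Applying both gives the *test pattern* $s^{\alpha\alpha'}$. Every test pattern satisfies $0<f_1,f_3,f_4,f_6<2K$ and $-2K<f_2,f_5<0$.

Define the linear map $x(\theta)=(A,A',C,d,d')\in\mathbb R^{2n+5}$ by

$$\begin{aligned}
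A&=2\sum_{j\in I_1\cup I_2}a_js^*_j+2b_2-2b_0,\\
A'&=2\sum_{j\in I_5\cup I_6}a_js^*_j+2b_4-2b_6,\\
C&=2\sum_{j\in I_3\cup I_4}a_js^*_j-2b_2-2b_4,
\end{aligned}\tag{8}$$

with $d_l=4(a_{i_l}-a_{j_l})$ and $d'_l$ its counterpart on the right. This map is onto: choose $a$ to match $d,d'$, and then $b_2,b_0,b_6$ to match $C,A,A'$. Also, $x(\theta^\circ)=0$.

Write $d(X)=\sum_{l\in X}d_l$. Put $U_{\rm tie}=1+e^A$, $U_{\rm off}=1$ and $U_X=e^{A+d(X)}$, and define $U'$ likewise. Let

$$g_{\alpha\alpha'}(x)=\log\big(1+e^CU_\alpha U'_{\alpha'}\big),\qquad\Gamma(x)=(x,g(x)).\tag{9}$$

Finally, with $\mathbf1$ the all-positive vector, the outcome of the tests is

$$V(Z,\theta)=\Big(x(\theta),\ \big(\log Z(-,-,s^{\alpha\alpha'})-E_\theta(s^{\alpha\alpha'},-\mathbf1)\big)_{\alpha,\alpha'}\Big).$$

**Theorem 5.2 (rigidity).** *Consider a sequence of fitting triples with $\beta\to\infty$, each realised by a chain of arbitrary length. For all sufficiently late terms there are $N\ge0$ and $x_1,\dots,x_N$, depending on the term, such that the chain has at least $7N-1$ hidden nodes and*

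$$V(Z,\theta)=\Gamma(x_1)+\dots+\Gamma(x_N)+o(1).\qquad\square$$

*Proof.* A quantity is *negligible* if it is $O(\beta^{-M})$ for every $M$. An event is *overwhelming* if its complement has negligible probability. All estimates below are uniform over the nodes of the chain.

Let $y$ denote the spine activations. Let $h_{ju}$ be the weight between input $j$ and spine node $u$, and put $H_j=\sum_uh_{ju}$. We write $\Pr_s$ for the distribution with inputs $s$ and both outputs clamped, to $c_0(s)$ for a plain pattern and to $-1$ for a test pattern.

*Step 1: $H_j-a_j$ is negligible.* Let $u$ be hidden, and let $\pi_{\eta\eta'}$ be the probability of $y_u=1$ with inputs $s^\circ$ and outputs $\eta,\eta'$. The matrix $Z(\eta,\eta',s^\circ)\pi_{\eta\eta'}$ has rank one, because $u$ separates the spine. By (c) and monotonicity,

$$\pi_{++}\pi_{--}\le\varepsilon\,\pi_{+-}\pi_{-+}\le\varepsilon\,\pi_{++}.$$

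So $\pi_{--}\le\varepsilon$, and in the same way $1-\pi_{++}\le\varepsilon$. Reversing all signs in the first bound, we see that with positive outputs, $y_u=-1$ has probability at most $\varepsilon$ under both $s^\circ$ and $-s^\circ$.

Let $s$ be the pattern in which only input $j$ is negative. It lies above one of $\pm s^\circ$, so $\Pr_s(y_u=-1)\le\varepsilon$. By Jensen's inequality,

$$\log\frac{Z(+,+,\mathbf1)}{Z(+,+,s)}=\log\Big\langle e^{2\sum_uh_{ju}y_u}\Big\rangle_s\in[\,2H_j(1-2\varepsilon),\,2H_j\,].$$

By (b), the left side is within $2\varepsilon$ of $2a_j$. With (a) this proves the claim, and also $H_j=O(\beta^2)$.

*Step 2: classes.* Let $j\in I_m$. Reversing input $j$ in $s^c$ multiplies the partition sum by

$$e^{-2H_j}\Big\langle\exp\Big(4\sum_uh_{ju}1_{\{y_u\ne c_m\}}\Big)\Big\rangle_{s^c}.$$

By (b), the logarithm of this factor is within $2\varepsilon$ of $-2a_j$. Step 1 and Jensen's inequality therefore give a negligible $\delta>0$ such that

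$$\sum_uh_{ju}\Pr\nolimits_{s^c}(y_u\ne c_m)\le\delta\qquad\text{for all }c,\ m,\ j\in I_m.$$

Say that $u$ has *class* $m$ if $\Pr_{s^c}(y_u\ne c_m)\le\sqrt\delta$ for all $c$. A node has at most one class, and the outputs have class 0.

The edges from $j\in I_m$ to nodes not of class $m$ have total weight at most $2^7\sqrt\delta$. Delete all such edges. This changes the logarithm of every Boltzmann weight negligibly. Nodes without a class now have two neighbours, and we decimate them.

From now on we use this chain, which is no longer than the original. Every spine node has a class, and inputs in $I_m$ are attached only to class $m$. The preceding estimates and conditions (b) and (c) still hold with negligible errors. A *block* is a maximal run of spine nodes of one class.

*Step 3: links are strong and blocks are few.* For a link $e$ put $\tau_e=e^{-2v_e}$. Up to a scalar, $Z(\cdot,\cdot,s^\circ)$ is a product $L$ of the matrices $\left(\begin{smallmatrix}1&\tau_e\\ \tau_e&1\end{smallmatrix}\right)$ and diagonal matrices of determinant 1. Hence $\det L\le1$, and (c) makes $L_{+-}L_{-+}$ negligible.

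Keeping only the configurations with one broken link, and applying the Cauchy-Schwarz inequality, gives $L_{+-}L_{-+}\ge(\sum_e\tau_e)^2$. So $\sum_e\tau_e$ is negligible.

Next take a block of class $m$ that contains no output, and let $H$ be its total input weight. Let $c$ be positive in coordinate $m$ only. Under $\Pr_{s^c}$, the two spine neighbours of the block are overwhelmingly negative, and its first node is overwhelmingly positive.

Given negative neighbours, that node would be negative with probability at least $1/2$ if the block had no inputs. With the inputs, this probability is at least $e^{-2H}/2$. Hence $H\ge1$ for large $\beta$. By Step 1 there are $O(\beta^2)$ blocks.

*Step 4: plain patterns freeze the chain.* Let $y^c$ give the value $c_m$ to every node of class $m$. Under $\Pr_{s^c}$, the end nodes of all blocks overwhelmingly agree with $y^c$, by a union bound.

Given this, any other configuration has weight at most $\prod\tau_e$ relative to $y^c$, the product being over the links it breaks inside blocks. The reason is that all inputs favour $y^c$. These relative weights sum to at most $\prod_e(1+\tau_e)-1$, which is negligible. Thus $y=y^c$ is overwhelming under $\Pr_{s^c}$.

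Let $W(s,y)$ be the Boltzmann weight, scaled like $Z$. Let $b_{mm'}$ be the total weight of the links between classes $m$ and $m'$. For a constant $\lambda$,

$$\log W(s,y^c)=\lambda+\sum_mc_m\sum_{j\in I_m}H_js_j+\sum_{m<m'}b_{mm'}c_mc_{m'}.$$

At $s=s^c$ this differs negligibly from $E_\theta(s^c,c)$, by (b). Compare coefficients as polynomials in $c$. Then $\lambda$ and $b_{m,m+1}-b_m$ are negligible, and so is $b_{mm'}$ for classes that are not consecutive. Since every link is strong, such classes are not linked at all. For all $s$ and $c$ we obtain

$$\log W(s,y^c)=E_\theta(s,c)+\text{negligible}.\tag{10}$$

By (b), it follows that $y=y^{c(s)}$ is overwhelming under $\Pr_s$ for every plain $s$.

*Step 5: strands.* Let $B$ be a block of class $m\ne0$. Its distribution given its two spine neighbours depends only on them and on the inputs in $I_m$.

Suppose that both neighbours have class $m-1$. Fix inputs on $I_m$ with $f_m=2$, and apply (P1) with $c_{m-1}=-1$ and each of $c_{m+1}=\pm1$. By Step 4, given negative neighbours, $B$ is then both overwhelmingly positive and overwhelmingly negative. This is impossible, and class $m+1$ is excluded in the same way.

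So $B$ has one neighbour of class $m-1$ and one of class $m+1$. Hence the spine consists of class-0 blocks separated by *strands*. Each strand is a sequence of six blocks with classes $1,\dots,6$, in one of the two directions. If there are $N$ strands, there are at least $6N+(N-1)$ hidden nodes.

Applying (P1) and Step 4 again gives a local rule. If $f_m\notin\{0,\pm2K\}$ and the neighbours of $B$ have values $\eta,\eta'$, then overwhelmingly

$$y_u=\operatorname{sign}(f_m+K\eta+K\eta')\quad\text{for all }u\in B.\tag{11}$$

Let $\theta_t$ collect the total weight from each input to strand $t$, and the weights of the seven links between different classes that meet this strand. Put $x_t=x(\theta_t)$. Since $x$ does not involve $I_0$, Steps 1 and 4 show that $x(\theta)-\sum_tx_t$ is negligible.

*Step 6: test patterns.* A test pattern $s=s^{\alpha\alpha'}$ lies below $s^c$ for $c=(-1,1,\dots,1)$. By monotonicity and Step 4, all class-0 nodes are overwhelmingly negative. By (11) and a union bound, all other blocks are overwhelmingly constant, with values in each strand that satisfy

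$$c_1=c_2=\min(c_1,c_3),\quad c_3=\max(c_2,c_4),\quad c_4=\max(c_3,c_5),\quad c_6=c_5=\min(c_4,c_6).$$

These equations have five solutions. Either all values are negative, or $c_3=c_4=1$ while $c_1=c_2$ and $c_5=c_6$ are arbitrary. Summing over these configurations and using (10), we get, up to a negligible error,

$$\log Z(-,-,s)-E_\theta(s,-\mathbf1)=\sum_t\log\Big(1+e^{C_t(s)}\big(1+e^{A_t(s)}\big)\big(1+e^{A'_t(s)}\big)\Big).\tag{12}$$

Here $A_t(s),A'_t(s),C_t(s)$ are given by (8) with $\theta_t,s$ in place of $\theta,s^*$.

If $\alpha\ne{\rm tie}$, take a pattern of type (P2) that agrees with $s$ on $I_1\cup I_2$. In its frozen configuration, reverse the blocks of classes 1 and 2 in strand $t$. This multiplies the weight by $e^{A_t(s)}$ if $\alpha={\rm off}$, and by $e^{-A_t(s)}$ if $\alpha$ is a set. By Step 4 this factor is negligible. The same holds on the right.

Finally, reversing $i_l$ and $j_l$ changes $C_t(s)+A_t(s)$ by the coordinate $d_l$ of $x_t$. The $t$-th term of (12) is therefore $g_{\alpha\alpha'}(x_t)$ up to a negligible error, and there are $O(\beta^2)$ terms. ■

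**Lemma 5.3 (realisation).** *Let $N\ge1$ and $x_1,\dots,x_N$ be given. For all large $\beta$ there is a fitting triple, realised by a chain with $7N-1$ hidden nodes, such that $V\to\sum_t\Gamma(x_t)$ as $\beta\to\infty$.* □

*Proof.* Choose $\zeta_t$ with $x(\zeta_t)=x_t$. Put $\theta_t=\beta\theta^\circ+\zeta_t$ and $\theta=\sum_t\theta_t$. Take spine nodes $0,\dots,7N$. For $m=0,\dots,6$, join node $7(t-1)+m$ to the inputs in $I_m$ and to the next spine node, with the weights of $\theta_t$. For large $\beta$ these weights are positive and (a) holds.

Every Boltzmann weight has the form $\exp(\beta M+O(1))$, where the integer $M$ is computed from $\theta^\circ$. At $s^\circ$ only the two constant configurations maximise $M$, which gives (c).

Identifying the outputs turns the spine into a ring. Maximisers of $M$ on this ring are closed under pointwise maximum and minimum. The largest and the smallest maximiser are therefore invariant under rotation by seven nodes. For plain $s$ both must be the periodic extension of $c(s)$, so the maximiser is unique. This gives (b), with error $O(e^{-\beta})$.

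At a test pattern, every maximiser is negative at the nodes $7t$ and obeys (11) at all other nodes. So (12) holds with error $o(1)$. Since $A_t(s)=2\beta(f_1+f_2)+O(1)$, and similarly on the right, its $t$-th term tends to $g_{\alpha\alpha'}(x_t)$. ■

## 6 Chains That Cannot Be Shortened

It remains to find a sum of vectors $\Gamma(x)$ that determines its number of terms. The obstacle is that, for large $x$, a single $\Gamma(x)$ scales almost linearly and might imitate many terms. We exclude this with a linear inequality that holds at zero temperature and fails at $x=0$, where it comes down to $80<81$.

**Lemma 6.1 (an isolated ray).**

*(i) There are a linear functional $\rho$ and a constant $\mu>0$ with $\rho(\Gamma(x))\ge\mu(1+\|x\|)$ for all $x$.*

*(ii) There is an $x^*$ such that $\Gamma(x_1)+\dots+\Gamma(x_N)$ is a positive multiple of $\Gamma(x^*)$ only if all $x_t=x^*$.* □

*Proof.* Each $g_{\alpha\alpha'}$ has the form $\log\sum e^{\ell(x)}$, with between two and five linear forms $\ell$. Replace it by $\max\ell(x)$ to obtain a map $\Gamma^\infty$. This map is continuous and positively homogeneous, and $\Gamma-\Gamma^\infty$ is bounded.

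(i) Let $\rho(x,g)$ be the sum over $\alpha,\alpha'$ of $g_{\alpha\alpha'}$ minus the mean of its linear forms. Then $\rho(\Gamma(x))\ge\log2$ and $\rho(\Gamma(x))\ge\rho(\Gamma^\infty(x))\ge0$.

Each coordinate includes the zero form, so $\rho(\Gamma^\infty(x))$ vanishes only if all the forms do. Among them are $C$, $C+A$, $C+A'$, $C+A+d_l$ and $C+A'+d'_l$, which forces $x=0$. Homogeneity now gives (i).

(ii) We first construct a linear functional $\Lambda$ with

$$\Lambda(\Gamma^\infty(x))\ge0\ \text{ for all }x,\qquad\Lambda(\Gamma(0))<0.\tag{13}$$

Put $\chi({\rm tie})=1$ and $\chi({\rm off})=\chi(\{l\})=-1$. For $l=1,\dots,n$ let

$$\Lambda_l=\sum_{\alpha,\alpha'\in\{{\rm tie},\,{\rm off},\,\{l\}\}}\chi(\alpha)\chi(\alpha')\,g_{\alpha\alpha'}.$$

With $X$ a uniformly random subset of $\{1,\dots,n\}$, let

$$Q=\mathbb E\big[\,2g_{X\cup\{0\},\,{\rm off}}-(C+A+d_0+d(X))\,\big],$$

and let $Q'$ be its counterpart on the right. Define

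$$\Lambda=\frac1n\sum_{l=1}^n\Lambda_l+\frac6{\sqrt n}\,(Q+Q').$$

Evaluate these at $\Gamma^\infty(x)$. Every function $\varphi$ satisfies

$$\varphi(\max(A,0))-\varphi(0)-\varphi(A)=-\varphi(\min(A,0)).$$

If $d_l=d'_l=0$, using this identity on both sides gives

$$\Lambda_l=\max\big(0,\ C+\min(A,0)+\min(A',0)\big)\ge0.$$

The slope of $\Lambda_l$ in each of $d_l,d'_l$ lies in $[-1,2]$. In general, therefore, $\Lambda_l\ge-2|d_l|-2|d'_l|$.

Also $Q=\mathbb E|C+A+d_0+d(X)|$. Pairing $X$ with its complement gives $Q\ge\frac12\mathbb E|\sum_{l=1}^n\pm d_l|$, with independent uniform signs. The Khintchine inequality (Szarek 1976) states that $\mathbb E|\sum\pm d_l|\ge(\frac12\sum d_l^2)^{1/2}$. Hence

$$\frac2n\sum_{l=1}^n|d_l|\le\frac{4\sqrt2}{\sqrt n}\,Q.$$

The same holds on the right. As $4\sqrt2<6$, the first part of (13) follows.

At $\Gamma(0)$ we have $\Lambda_l=\log5-4\log3+4\log2=\log(80/81)$ and $Q=Q'=2\log2$. Thus

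$$\Lambda(\Gamma(0))=\log\frac{80}{81}+\frac{24\log2}{1500}<-0.0124+0.0111<0.$$

Now let $S$ consist of all vectors $\Gamma(x)$, and all $\Gamma^\infty(x)$ with $x\ne0$, each scaled to $\rho=1$. This set is compact, because limits of the first kind of vector as $\|x\|\to\infty$ are of the second kind.

The minimum of $\Lambda$ on the convex hull of $S$ is attained at an extreme point, which lies in $S$. By (13) the minimum is negative, so this point is a multiple of some $\Gamma(x^*)$.

Suppose that $\sum_t\Gamma(x_t)$ is a positive multiple of $\Gamma(x^*)$. Extremality gives $\Gamma(x_t)=\lambda_t\Gamma(x^*)$ with $\lambda_t>0$, and in particular $x_t=\lambda_tx^*$. With $z=e^{C}$ evaluated at $x^*$, the coordinate $g_{\rm off,off}$ gives $1+z^{\lambda_t}=(1+z)^{\lambda_t}$. This forces $\lambda_t=1$. ■

**Theorem 6.2 (no bounded decimation).**

*(i) For every $N\ge1$ there is a chain with $k_0$ terminals and $7N-1$ hidden nodes that is not equivalent to any ferromagnetic machine with fewer hidden nodes.*

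*(ii) For $k\ge k_0$, the set $\mathcal M_k$ is not semialgebraic. It is not even first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$.* □

*Proof.* Suppose that $V$ converges in Theorem 5.2. By Lemma 6.1(i), $N$ and all $x_t$ stay bounded. Along a subsequence, $N$ is constant and the $x_t$ converge. The limit of $V$ is then exactly a sum of $N$ vectors $\Gamma(x)$.

(i) Apply Lemma 5.3 with $x_1=\dots=x_N=x^*$. Suppose that, for arbitrarily large $\beta$, the resulting chain is equivalent to a machine with fewer hidden nodes. By Theorem 4.2, it is then equivalent to a chain with fewer hidden nodes. Applying Theorem 5.2 to these shorter chains, we find that $N\Gamma(x^*)$ is a sum of fewer than $N$ vectors $\Gamma(x)$. This contradicts Lemma 6.1(ii). So every sufficiently large $\beta$ gives a chain as required.

(ii) Marginalisation maps $\mathcal M_k$ onto $\mathcal M_{k_0}$, so it suffices to treat $k=k_0$. Suppose that $\mathcal M_{k_0}$ is definable. By Theorem 4.2, the marginals of chains are those of its members for which $D$ is a positive constant. Hence the set of fitting triples is definable. So is the set

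$$\Sigma=\{w:\ \text{for every }\delta>0\text{ some fitting triple has }\beta>1/\delta\text{ and }\|V-w\|<\delta\}.$$

By the first paragraph and Lemma 5.3, the nonzero members of $\Sigma$ are exactly the nonempty finite sums of vectors $\Gamma(x)$. Lemma 6.1(ii) then gives

$$\{t>0:\ t\,\Gamma(x^*)\in\Sigma\}=\{1,2,3,\dots\}.$$

But every subset of $\mathbb R$ that is definable in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals (Wilkie 1996). This is a contradiction. ■

## 7 Discussion

A ferromagnetic cluster with three neighbours can be removed, and one with four neighbours can be shrunk to a single node. With sufficiently many neighbours, no bound on the size exists. Thus the bounded equivalent networks known for minimum cuts do not survive at positive temperature, and the finite description known for planar ferromagnets does not extend to arbitrary graphs.

The obstruction occurs in very simple machines. Once its inputs are clamped, a chain is decimatable in the sense of Rüger (1997), and its partition sum can be computed in linear time. Nevertheless, the chains of Theorem 6.2 cannot lose a single hidden node if one ferromagnetic machine is to serve all input patterns.

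We have not optimised $k_0$. Its size comes from the averaging argument in Lemma 6.1. The least $k$ without a bound lies between 5 and $k_0$, and determining it remains open. Theorem 6.2(ii) concerns the marginals of finite machines. Extending it to the closure of $\mathcal M_k$ by the present method would require an approximate version of Theorem 4.2, which we have not proved.
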